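# A short proof of the Hamiltonian condition in reach-avoid games with damped double integrator dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits a planar reach-avoid game between an attacker and a stronger defender, modelled as double integrators with equal damping. Lyu, Deng, Shi and Zhong proposed two strategies that end the game at the point of the attacker's dominance region closest to the target. For capture away from the target and before the first internal tangency of the isochrones, they proved that the Hamiltonian vanishes along the trajectory, with a restriction on the reaching times for one of the strategies. We give a short, self-contained proof in the same setting. When the capture time is kept as an independent variable, a single multiplier rule treats both strategies: its position component is the terminal condition on the co-states, and its time component is the equation $H=0$. The restriction on the reaching times is not needed when the closest point is taken in the whole dominance region. Two closed-form examples illustrate the result.

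## 1 Introduction

In a reach-avoid game, an attacker heads for a target and a defender tries to intercept it. A standard approach, going back to Isaacs [1], is to construct the region that the attacker dominates and steer both players to its point closest to the target. The resulting strategies are then tested against the Hamilton-Jacobi-Isaacs (HJI) equation.

For simple motion, point capture and a faster defender, this region is bounded by an Apollonius circle [1, 2]. Yan et al. [3] described it by inequalities and solved the HJI equation of a multi-pursuer subgame through a convex program. For players with inertia, Li et al. [4] used isochrones to solve a pursuit-evasion game with damped double integrator dynamics, and Samatov and Soyibboev [5] studied a lifeline game by parallel pursuit.

The closest work is that of Lyu et al. [6], from which we take the game, the regions and the strategies. There a player may have three reaching times at one point, and the attacker may gain by accelerating less. The main result, [6, Theorem 3], states that the proposed strategies satisfy the necessary condition $H=0$. Its proof differentiates the reaching times and builds candidate co-states from their gradients and a Lagrange multiplier. It then checks the candidates through an auxiliary optimal control problem. The strategy with reduced acceleration needs a further argument about the sensitivity of the value function. The underlying count of reaching times comes from a three-case analysis of derivatives up to third order.

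This paper makes three contributions.

1. We prove that theorem under its standing assumptions (Assumption 1) by one application of John's multiplier argument [7] in position and time. No gradient of a reaching time, auxiliary control problem or derivative of the value function is used.
2. We obtain the count of reaching times from one substitution and Rolle's theorem.
3. We show that the restriction on reaching times can be dropped when the terminal position is closest to the target in the whole dominance region.

The multiplier argument is classical, and the link between the HJI equation and a finite-dimensional program appears in [3, 6]. The simplification comes from not eliminating time. No result of [6] is assumed. As in [6], the conclusion is a necessary condition, and we do not claim that the strategies form a Nash equilibrium.

Section 2 states the game. Section 3 defines the regions and strategies and proves the theorem. Section 4 contains the examples, and Section 5 concludes.

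## 2 Problem Formulation

The attacker $A$ and the defender $D$ move in $\mathbb R^2$ according to

$$
\dot x_i=v_i,\qquad \dot v_i=-\mu v_i+w_i,\qquad \|w_i\|\le u_{im},\qquad i\in\{A,D\},\tag{1}
$$

where $\mu>0$ and $0<u_{Am}<u_{Dm}$. We write $w_i=u_ie_i$, with magnitude $u_i$ and direction $e_i=[\cos\theta_i,\sin\theta_i]^T$. The initial states are $(x_{i0},v_{i0})$, with $x_{A0}\ne x_{D0}$, and the target is the origin.

In a defender-winning scenario, capture occurs at a time $t_f>0$ and a position $x_f=x_A(t_f)=x_D(t_f)\neq0$. The attacker minimizes the payoff $\|x_f\|$, and the defender maximizes it. We put $n=x_f/\|x_f\|$.

## 3 Necessary Condition in Defender-Winning Scenarios

This section first states the condition to be proved. It then describes the reaching times and the dominance region by two scalar functions of position and time, and derives the co-states from the gradients of these functions.

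### 3.1 Hamiltonian and Normal Solution

Let $\lambda=(\lambda_x,\lambda_v)$ and $\gamma=(\gamma_x,\gamma_v)$ be the co-states of the defender and the attacker. The Hamiltonian is

$$
H=\lambda_x^Tv_D+\lambda_v^T(w_D-\mu v_D)+\gamma_x^Tv_A+\gamma_v^T(w_A-\mu v_A).
$$

The path equations are

$$
\dot\lambda_x=\dot\gamma_x=0,\qquad \dot\lambda_v=-\lambda_x+\mu\lambda_v,\qquad \dot\gamma_v=-\gamma_x+\mu\gamma_v.\tag{2}
$$

After the multiplier of the capture constraint is eliminated, as in [6], the terminal conditions are

$$
\lambda_x+\gamma_x=n,\qquad \lambda_v(t_f)=\gamma_v(t_f)=0.\tag{3}
$$

A pair of strategies satisfies the *necessary condition* if there are co-states obeying (2) and (3) such that, at every $t\in[0,t_f]$, the attacker's control minimizes $H$, the defender's control maximizes $H$, and $H=0$.

Define

$$
a(t)=\frac{1-e^{-\mu t}}{\mu},\qquad b(t)=\int_0^ta(\tau)\,d\tau=\frac{t-a(t)}{\mu},\qquad c_i(t)=x_{i0}+a(t)v_{i0}.
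$$

For a constant control, the solution of (1) is

$$
x_i(t)=c_i(t)+b(t)w_i,\qquad v_i(t)=e^{-\mu t}v_{i0}+a(t)w_i.\tag{4}
$$

A constant control with $u_i=u_{im}$ is called a *Normal strategy*.

### 3.2 Multiple Reachable Region

Put

$$
f_i(x,t)=\|x-c_i(t)\|-u_{im}b(t).
$$

By (4), an admissible constant control brings player $i$ to $x$ at time $t$ exactly when $f_i(x,t)\le0$. A Normal strategy does so exactly when $f_i(x,t)=0$. For fixed $t$, this equation defines a circle, the *isochrone*. For fixed $x$, its solutions $t\ge0$ are the *reaching times* at $x$. Since $a$ is bounded and $b(t)\to\infty$,

$$
f_i(x,0)\ge0,\qquad \lim_{t\to\infty}f_i(x,t)=-\infty.\tag{5}
$$

**Theorem 1.** *Let $k>0$, and let $y,z\in\mathbb R^2$ be not both zero. Then*

$$
F(t)=\|y+a(t)z\|^2-k^2b(t)^2
$$

*has at least one and at most three zeros in $[0,\infty)$, counted with multiplicity.*

Appendix A contains the short proof. The choice $y=x_{A0}-x_{D0}$, $z=v_{A0}-v_{D0}$, $k=u_{Dm}\pm u_{Am}$ shows that the isochrones are externally tangent between one and three times, and likewise internally. This is [6, Theorem 1].

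The choice $y=x_{i0}-x$, $z=v_{i0}$, $k=u_{im}$ counts the reaching times at $x$. (If $y=z=0$, the only one is $t=0$.) When there is more than one, their total multiplicity is exactly three: it is odd if $y\ne0$, because $F$ goes from positive to negative, and $t=0$ is a double zero if $y=0$.

**Definition 1.** The *multiple reachable region* (MRR) $\mathcal M_i$ consists of the points at which player $i$ has more than one reaching time. These times are listed with multiplicity as $t_{i1}\le t_{i2}\le t_{i3}$. Outside $\mathcal M_i$, the only reaching time is denoted by $t_{i0}$. A reaching time is *simple* if its multiplicity is one.

**Lemma 1.** *Suppose that the Normal strategy with direction $e_i$ reaches $x$ at time $t>0$. Then*

$$
\nabla_{(x,t)}f_i=(e_i,-\kappa_i),\qquad\text{where }\kappa_i=e_i^Tv_i(t).\tag{6}
$$

*If $t=t_{ij}(x)$ is simple, then $\kappa_i>0$ for $j\in\{0,1,3\}$ and $\kappa_i<0$ for $j=2$.*

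*Proof.* By (4), $\nabla_xf_i=e_i$ and $\partial_tf_i=-e^{-\mu t}e_i^Tv_{i0}-u_{im}a(t)=-\kappa_i$. By (5), the derivative of $f_i(x,\cdot)$ at a simple zero is negative if the later zeros have even total multiplicity, and positive otherwise. That multiplicity is odd exactly when $j=2$. ∎

### 3.3 Attacker's Dominance Region

The analysis of [6] is confined to times before the first internal tangency of the isochrones. We call a pair $(t,u)$ *early* if $t$ precedes that tangency for an attacker with acceleration magnitude $u$, that is, if

$$
\|c_A(\tau)-c_D(\tau)\|>(u_{Dm}-u)\,b(\tau)\qquad\text{for all }\tau\in[0,t].\tag{7}
$$

This property persists when $t$ decreases or $u$ increases. By continuity and compactness, it also persists under small changes of $(t,u)$.

**Definition 2.** The *attacker's dominance region* is $\mathcal D=\mathcal R\cup\mathcal L\cup\mathcal R_{III}$, with the following parts.

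1. The *normal dominance region* (ADR) $\mathcal R$ consists of the points $x$ such that $f_A(x,t)=0<f_D(x,t)$ for some $t$ with $(t,u_{Am})$ early. It is written $\mathcal R_I\cup\mathcal R_{II}$ in [6].
2. The set $\mathcal L$ consists of the points $x$ such that $f_A(x,t)=0=f_D(x,t)$ for some $t$ with $(t,u_{Am})$ early.
3. The set $\mathcal R_{III}$ consists of the points $x\in\mathcal M_D$ with two properties. First, $t_{D1}(x)<t_{Aj}(x)<t_{D2}(x)$ for some $j\in\{0,1,3\}$. Second, a constant control of some magnitude $u\le u_{Am}$ brings the attacker to $x$ at a time $t$ such that $f_D(x,t)>0$ and $(t,u)$ is early.

Allowing time-varying controls in item 3 could only enlarge $\mathcal D$. This would not affect the results below, because the proofs only need to show that certain points belong to $\mathcal D$.

### 3.4 Strategies and the Necessary Condition

In [6], the terminal position $x_f$ is the point of the dominance region closest to the target. Both players move to it with constant controls, in one of two ways.

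1. **ADR strategy.** Here $x_f\in\mathcal L$, both players use Normal strategies, and $t_f$ is their common reaching time.
2. **MRR strategy.** Here $x_f$ lies in $\mathcal R_{III}$ or on its boundary, and $t_f=t_{D2}(x_f)$. The defender uses a Normal strategy, and the attacker uses the magnitude $u_A=\|x_f-c_A(t_f)\|/b(t_f)\le u_{Am}$.

We keep the standing assumptions of [6].

**Assumption 1.** Capture occurs away from the target and before the first internal tangency: $x_f\ne0$, and $(t_f,u_A)$ is early.

From now on, $e_i$ is the direction used by player $i$ and $\kappa_i=e_i^Tv_i(t_f)$. For both strategies,

$$
f_D(x_f,t_f)=0,\qquad f_A(x_f,t_f)=(u_A-u_{Am})\,b(t_f)\le0.\tag{8}
$$

The next lemma is all that we need to know about the dominance region.

**Lemma 2.** *Under Assumption 1, let $(x,t)$ be sufficiently close to $(x_f,t_f)$ and satisfy $f_A(x,t)<0<f_D(x,t)$. Then:*

*(i) $x\in\mathcal D$;*

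*(ii) if $u_A=u_{Am}$ and $\kappa_A\kappa_D>0$, then $x\in\mathcal R$.*

*Proof.* (i) The attacker reaches $x$ at time $t$ with the magnitude $u=\|x-c_A(t)\|/b(t)<u_{Am}$. The pair $(t,u)$ is close to $(t_f,u_A)$, so it is early. Let $\tau$ be the attacker's first reaching time at $x$, which is $t_{A0}$ or $t_{A1}$. By (5), $\tau<t$, so $(\tau,u_{Am})$ is early.

If $f_D(x,\tau)\ge0$, then $x\in\mathcal R\cup\mathcal L$. Otherwise, by (5), $f_D(x,\cdot)$ has a zero in each of $[0,\tau)$, $(\tau,t)$ and $(t,\infty)$. By Theorem 1 it has no others. Hence $t_{D1}<\tau<t_{D2}$, and $x\in\mathcal R_{III}$.

(ii) By (6), near $(x_f,t_f)$ the functions $f_A$ and $f_D$ are strictly monotone in time, in the same direction. In particular $f_A(x_f,\cdot)$ changes sign at $t_f$, so $f_A(x,\cdot)$ has a zero $\tau$ close to $t_f$, and $(\tau,u_{Am})$ is early. Moving from $t$ to $\tau$ increases $f_A$, and therefore increases $f_D$. Thus $f_A(x,\tau)=0<f_D(x,\tau)$. ∎

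We say that $x_f$ is *locally closest* for a set $S$ if $\|x\|\ge\|x_f\|$ for all $x\in S$ near $x_f$.

**Theorem 2.** *Let the players follow the ADR or the MRR strategy under Assumption 1. Suppose that one of the following holds.*

*(a) The point $x_f$ is locally closest for $\mathcal D$.*

*(b) The strategy is ADR, $x_f$ is locally closest for $\mathcal R$, and $t_f=t_{Aj}(x_f)=t_{Dk}(x_f)$ is a simple reaching time of both players, with $j,k\in\{0,1,3\}$ or $j=k=2$.*

*Then the necessary condition is satisfied. In particular, $H=0$ along the whole trajectory.*

Case (a) contains [6, Theorem 3] for both strategies, without its restriction on $j$ and $k$. Case (b) shows that, with this restriction, the ADR statement also holds when $\mathcal R_{III}$ is ignored in choosing $x_f$.

*Proof.* By Lemma 2(i) in case (a), and by Lemmas 1 and 2(ii) in case (b),

$$
\|x\|\ge\|x_f\|\quad\text{for all }(x,t)\text{ near }(x_f,t_f)\text{ with }f_A(x,t)<0<f_D(x,t).\tag{9}
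$$

*Step 1: multipliers.* Consider the gradients of $\|x\|$, $f_A$ and $-f_D$ at $(x_f,t_f)$, leaving out the second if $u_A<u_{Am}$. By (6), they are

$$
(n,0),\qquad (e_A,-\kappa_A),\qquad (-e_D,\kappa_D).
$$

Let $p$ be the point of least norm in their convex hull. Each of these gradients $q$ satisfies $q^Tp\ge\|p\|^2$. If $p\ne0$, a short step from $(x_f,t_f)$ in the direction $-p$ therefore strictly decreases each of the corresponding functions. If $f_A$ was left out, it stays negative by (8). The step thus gives $\|x\|<\|x_f\|$ and $f_A<0<f_D$, contrary to (9).

Hence $p=0$. So there are $\alpha_0,\alpha,\beta\ge0$, not all zero, with $\alpha=0$ if $u_A<u_{Am}$, such that

$$
\beta e_D-\alpha e_A=\alpha_0n,\qquad \beta\kappa_D-\alpha\kappa_A=0.\tag{10}
$$

If $\alpha_0=0$, then $\alpha=\beta>0$ and $e_A=e_D$. In that case $u_A=u_{Am}$, and (4) gives $c_A(t_f)-c_D(t_f)=(u_{Dm}-u_{Am})b(t_f)e_D$, contrary to (7). We may therefore scale so that $\alpha_0=1$.

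*Step 2: co-states.* Set

$$
\lambda_x=\beta e_D,\qquad \gamma_x=-\alpha e_A,\qquad \lambda_v=a(t_f-t)\lambda_x,\qquad \gamma_v=a(t_f-t)\gamma_x.\tag{11}
$$

The identity $\dot a=1-\mu a$ gives (2). The first equation in (10) and $a(0)=0$ give (3).

The part of $H$ that depends on the controls is

$$
a(t_f-t)\,(\beta e_D^Tw_D-\alpha e_A^Tw_A).
$$

It is maximized by $w_D=u_{Dm}e_D$. It is minimized by $w_A=u_Ae_A$, because either $u_A=u_{Am}$ or $\alpha=0$.

Finally, (4) applied from time $t$ gives $v_i(t)+a(t_f-t)\big(w_i-\mu v_i(t)\big)=v_i(t_f)$. So for every $t\in[0,t_f]$,

$$
H=\lambda_x^Tv_D(t_f)+\gamma_x^Tv_A(t_f)=\beta\kappa_D-\alpha\kappa_A=0
$$

by the second equation in (10). ∎

Equation (10) also restricts where the game can end.

**Corollary 1.** *In case (a) of Theorem 2, $\kappa_A\kappa_D\ge0$. If moreover $u_A<u_{Am}$, then $\gamma=0$, $e_D=n$ and $\kappa_D=0$.*

*Proof.* If $\kappa_A\kappa_D<0$, the second equation in (10) forces $\alpha=\beta=0$, which contradicts the first. If $u_A<u_{Am}$, then $\alpha=0$, and (10) reads $\beta e_D=n$ and $\beta\kappa_D=0$. ∎

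By Lemma 1, the pairs of simple reaching times that [6] excludes for the ADR strategy therefore never occur at a closest point of $\mathcal D$.

**Remark 1.** For the ADR strategy with $\kappa_A\kappa_D\ne0$, put $\sigma=\alpha\kappa_A=\beta\kappa_D$. Then $\lambda_x=\sigma e_D/\kappa_D$ and $\gamma_x=-\sigma e_A/\kappa_A$, which are the co-states of [6]. When $u_A<u_{Am}$, Corollary 1 shows that the quotient $e_D/\kappa_D$ is undefined, whereas (11) still applies.

**Remark 2.** The tangency time could instead be computed with $u_{Am}$, whatever magnitude the attacker uses. If Definition 2 and Assumption 1 are both read in this way, the proofs are unchanged.

**Remark 3.** Case (b) extends to capture exactly at the first internal tangency, provided that $\kappa_A\ne\kappa_D$. Let $h=\|c_A-c_D\|-(u_{Dm}-u_{Am})b$. Then $h>0$ before $t_f$, $h(t_f)=0$, and $e_A=e_D$ gives $\dot h(t_f)=\kappa_A-\kappa_D\neq0$. So $h<0$ just after $t_f$. Since $f_D-f_A\le h$, the time $\tau$ in the proof of Lemma 2(ii) precedes $t_f$, and $(\tau,u_{Am})$ is still early. In Step 1, $\alpha_0=0$ is now impossible because it would force $\kappa_A=\kappa_D$. The rest of the proof is the same.

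## 4 Examples

This section computes the co-states for one instance of each strategy. We take $\mu=1$, $u_{Am}=1$ and $u_{Dm}=2$, so that $b(t)=t-1+e^{-t}\le t^2/2$.

In the first example, both players start at rest, with $x_{A0}=(1,3)$ and $x_{D0}=(4,3)$. Then $\mathcal D$ lies in the Apollonius disc with centre $(0,3)$ and radius $2$, whose closest point to the target is $x_f=(0,1)$. The ADR strategy reaches this point when $b(t_f)=\sqrt5$, before the internal tangency at $b=3$. We have

$$
e_A=-\tfrac1{\sqrt5}(1,2),\qquad e_D=-\tfrac1{\sqrt5}(2,1),\qquad \kappa_D=2\kappa_A=2a(t_f).
$$

Both equations in (10) hold with $\alpha=2\sqrt5/3$ and $\beta=\sqrt5/3$.

In the second example, let $d=0.9\,b(\ln2)\approx0.1738$ and

$$
x_{A0}=(0.1,\,d),\qquad v_{A0}=0,\qquad x_{D0}=(2.1-2\ln2,\,0),\qquad v_{D0}=(-2,0).
$$

At $x_f=(0.1,0)$, the defender's reaching times are $t_{D1}=1-\ln2$ and $t_{D2}=t_{D3}=\ln2$. The attacker's reaching time lies strictly between these values. The MRR strategy has $t_f=\ln2$ and $u_A=0.9$.

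To check (7), note that $c_A-c_D=(2\ln2-2e^{-\tau},\,d)$. On $[0,\frac12]$ its norm exceeds $0.17$, while $1.1\,b<0.14$. On $[\frac12,\ln2]$ its norm exceeds $0.24$, while $1.1\,b<0.22$. So Assumption 1 holds. The points $x_f+(\varepsilon,0)$ with small $\varepsilon>0$ lie in $\mathcal R_{III}$, by the proof of Lemma 2(i) with $t=\ln 2$.

The defender's isochrone has a diameter on the horizontal axis, with left end $2.1-2\ln2-2t$ and right end at least $0.1$. It therefore encloses the disc $\|x\|<0.1$ for all $t\ge0.41$. Since $\|x_{A0}\|>0.2$, the attacker can enter that disc only when $b(t)>0.1$, which requires $t>0.44$. Thus no point of $\mathcal D$ is closer to the target than $x_f$.

The defender arrives with $e_D=n=(1,0)$ and zero velocity. Hence (10) holds with $\alpha=0$ and $\beta=1$, as Corollary 1 predicts.

## 5 Conclusion

For capture away from the target and before the first internal tangency, we derived the necessary condition for the ADR and MRR strategies from one minimization in position and time. The two strategies differ only in whether the attacker's reachability constraint is active. Sufficiency is not addressed here. In particular, the attacker may be intercepted on its way to the terminal position, a difficulty already noted in [6].

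## Appendix A. Proof of Theorem 1

A zero exists because $F(0)\ge0$ and $F(t)\to-\infty$. The substitution $s=a(t)$ maps $[0,\infty)$ onto $[0,1/\mu)$ with positive derivative, so it preserves multiplicities. In this variable, $\|y+sz\|^2$ is a nonzero polynomial of degree at most two, and

$$
b=\frac{-\ln(1-\mu s)-\mu s}{\mu^2}=\sum_{m\ge2}\frac{\mu^{m-2}}{m}\,s^m .
$$

Thus $b^2=s^4/4+\cdots$ has nonnegative coefficients, and $d^3F/ds^3<0$ on $(0,1/\mu)$.

Suppose that $F$ had four zeros, counted with multiplicity. They could not all lie at $s=0$, because the polynomial is nonzero. Three applications of Rolle's theorem would then give a zero of $d^3F/ds^3$ in $(0,1/\mu)$, a contradiction. ∎
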